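\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[letterpaper,textwidth=6.5in,textheight=8.95in,centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathbb L}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E_h}
\newcommand{\tr}{\operatorname{Tr}}
\DeclareMathOperator*{\osc}{osc}

\title[Boundary Flux Estimates for Stopped Cubature Schemes]
{Boundary Flux Estimates for Stopped Cubature Schemes for Degenerate
Bellman and Isaacs Equations}
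\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that degenerate parabolic Bellman and Isaacs equations with a common
strict boundary barrier have a H\"older continuous boundary flux before the
terminal time, and that the boundary-stopped cubature scheme computes this
flux whenever it converges uniformly. The diffusion factor and drift are
Lipschitz, the other data are H\"older and compatible, and the barrier
\(\zeta\) and boundary datum \(G\) are of class \(C^{2,\gamma}\). Neither
ellipticity nor convexity is assumed. We show that \((u-G)/\zeta\) is H\"older
continuous up to the lateral boundary, characteristic points included, and
that on fine meshes with small \(h^2/\Delta t\),
\[
|u-u_h|\le\frac{C}{T-t}\,\mathcal E_h^{\alpha}\,\zeta,\qquad
\mathcal E_h=\|u-u_h\|_\infty+\Delta t^{\gamma/2}+h^2/\Delta t,
\]
at every node with \(t<T\). For Bellman equations with Lipschitz data this
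gives an algebraic rate for the flux. On a noncharacteristic boundary the
error bound holds away from \(t=T\) with every exponent below
\(\gamma/(1+\gamma)\). Examples show that in general the exponent must depend
on the data, and that neither the barrier nor first-contact stopping can be
dropped.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Bellman and Isaacs equations with Dirichlet data govern exit problems in
stochastic control and games. Often the quantity of interest is the derivative
of the solution at the boundary. It is the heat lost to the wall of a
magnetized plasma, or the hedge of a barrier option at its barrier. The
diffusion in such models may have low rank and may be tangent to the boundary.
The viscosity theory \cite{CIL} then provides a continuous solution, and the
theory of monotone schemes \cite{BS} provides uniform convergence. Neither
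says that a boundary derivative exists or that a scheme approximates it.

Semi-Lagrangian schemes \cite{CF,DJ} are monotone for arbitrary diffusion
matrices, but their wide stencils cross the boundary. Reisinger and Rotaetxe
Arto \cite{RR} truncate the stencil. Carlini, Picarelli, and Silva \cite{CPS}
stop each branch at first contact and rebalance the weights. Xu and Yue
\cite{XY} extend this construction to symmetric positive cubatures of degree
two, and prove a consistency estimate that is uniform however early the
branches stop. Building on \cite{Kr00,BJ,DK,PRR}, they obtain an
\(O(h^{1/7})\) maximum-norm bound for Bellman equations that have a common
strict barrier \(\zeta\).

The maximum norm hides much of what stopping achieves. A scheme that only
checks whether a full branch ends outside the domain can also converge
uniformly, while its difference quotients at the wall diverge
(Section~\ref{sec:monitoring}). We therefore measure the error relative to
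\(\zeta\). With \(G\) denoting the boundary datum, this amounts to studying
\[
v=\frac{u-G}{\zeta},\qquad v_h=\frac{u_h-G}{\zeta}.
\]
If \(v\) has a limit at a boundary point, then \(Du=DG+vD\zeta\) there.

The first difficulty is that this limit was not known to exist. For uniformly
elliptic and parabolic equations, H\"older continuity of \(v\) is Krylov's
boundary estimate \cite{Kr83}; see \cite{SS} for viscosity solutions. There are
versions for operators that degenerate through a scalar factor \cite{AS,LY}
and for the Monge--Amp\`ere equation \cite{SZ}. The closest earlier result is
that of Krylov \cite{Kr89}, who treats degenerate Bellman equations by passing
to a control problem on a surface without boundary. He bounds derivatives up
to the boundary for smooth data under structural conditions. Zhou \cite{Zh}
obtains weighted derivative bounds when every control diffuses in the normal
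direction. We know of no boundary gradient estimate under the barrier
condition alone, and of no flux estimate for a monotone scheme in that setting.

We prove both, for Bellman and for Isaacs equations, under
Assumption~\ref{ass:main}. This assumption is essentially that of \cite{XY},
with a second control allowed. Theorems~\ref{thm:regularity}
and~\ref{thm:flux} give \(\alpha>0\) such that, for \(t<T\),
\[
|v(t,x)-v(t',x')|\le C\,\frac{(|x-x'|+|t-t'|^{1/2})^\alpha}{T-t},
\qquad
|v-v_h|\le C\,\frac{\EE^\alpha}{T-t}.
\]
Here \(\EE\) is the maximum-norm error plus the consistency error, and the
latter must be small. The second bound holds at nodes arbitrarily close to the
wall. It turns any maximum-norm rate into a rate for the flux. For Bellman
equations we insert the rate of \cite{XY}; for Isaacs equations we do not
estimate \(\EE\). If all controls diffuse in the normal direction,
Theorem~\ref{thm:nonchar} gives explicit exponents. At characteristic points
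no exponent is valid for all data, even for linear equations with constant
coefficients in a disk.

As in the uniformly elliptic case \cite{SS}, we show that the oscillation of
\(v\) decays on shrinking boxes. The usual proof relies on the Harnack
inequality, which fails here. In fact no local estimate holds, since
\(u=x_1\phi(x_2)\) solves \(u_t+\frac12u_{x_1x_1}=0\) in \(\{x_1>0\}\) for
every continuous \(\phi\). We use two substitutes. A global two-point estimate
shows that \(v\) is almost constant on pieces of \(\{\zeta=\delta\}\) of size
\(o(\sqrt\delta)\). A sign alternative for a frozen Hamiltonian then either
improves one bound for \(v\) directly, or carries the other bound from such a
piece down to the boundary. Because the first estimate is global, the
iteration keeps track of all larger scales, as is done for nonlocal equations
\cite{Si}. The comparison functions are explicit and equal \(G\) on the
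boundary, so the uniform consistency estimate of \cite{XY} transfers them to
the scheme.

Sections~\ref{sec:prelim} and~\ref{sec:scheme} describe the equation and the
scheme. Section~\ref{sec:twopoint} proves the two-point estimates, and
Section~\ref{sec:flux} the main theorems. Section~\ref{sec:examples} contains
the counterexamples. The appendix treats stationary equations.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let \(O\subset\R^N\) be a bounded domain contained in a closed ball
\(\mathcal B\), and let \(Q_T=[0,T)\times O\). For \(z=(t,x)\) and
\(z'=(t',x')\), put \(\varrho(z,z')=|x-x'|+|t-t'|^{1/2}\). Lipschitz and
H\"older continuity refer to \(\varrho\). Fix \(\gamma\in(0,1]\). The norm
\(\|\varphi\|_{2,\gamma}\) is the sum of the supremum norms and
\(\gamma\)-H\"older seminorms of \(\varphi,D\varphi,D^2\varphi\), and
\(\partial_t\varphi\) on \([0,T]\times\mathcal B\). When only times
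\(t\ge t_0\) are involved, it is taken on \([t_0,T]\times\mathcal B\).

\subsection{Problem setting and assumptions}

Let \(A=A_1\times A_2\) be nonempty. For a bounded family \((y^a)_{a\in A}\),
let \(\HH[y^a]\) denote one fixed choice among
\(\inf_{a_1}\sup_{a_2}y^a\) and \(\sup_{a_1}\inf_{a_2}y^a\). In both cases
\begin{equation}
\HH[y^a]-\HH[\tilde y^a]\le\sup_a\,(y^a-\tilde y^a).
\label{eq:H}
\end{equation}
The Bellman case is \(\HH=\inf_a\). With \(\sigma^a(t,x)\in\R^{N\times p}\),
set
\[
L_0^a\varphi=\partial_t\varphi
+\tfrac12\tr\bigl(\sigma^a(\sigma^a)^\top D^2\varphi\bigr)+\mu^a\cdot D\varphi,
\qquad L^a=L_0^a-r^a,\qquad F^a[\varphi]=L^a\varphi+f^a .
\]
We consider
\begin{equation}
\HH\bigl[F^a[u]\bigr]=0\ \text{ in }(0,T)\times O,\qquad
u=G\ \text{ on }[0,T]\times\partial O,\qquad u(T,\cdot)=\Psi .
\label{eq:pde}
\end{equation}

\begin{assumption}[Data and barrier]
\label{ass:main}
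The following conditions hold.
\begin{enumerate}[leftmargin=3em]
\item[\textup{(A)}] On \([0,T]\times\overline O\), uniformly in \(a\), the
coefficients are bounded, \(\sigma^a,\mu^a\) are Lipschitz, and
\(r^a\ge0\) and \(f^a\) are \(\gamma\)-H\"older. The datum \(\Psi\) is
\(\gamma\)-H\"older on \(\overline O\).
\item[\textup{(Q1)}] \(\|G\|_{2,\gamma}+\|\zeta\|_{2,\gamma}<\infty\),
\(\zeta>0\) in \(Q_T\), and \(\zeta=0\) on \([0,T]\times\partial O\).
\item[\textup{(Q2)}] \(L^a\zeta\le-\beta<0\) in \(Q_T\) for every \(a\in A\).
\item[\textup{(Q3)}] \(|\Psi-G(T,\cdot)|\le C_{\rm comp}\zeta(T,\cdot)\) on
\(\overline O\).
\end{enumerate}
\end{assumption}

Conditions (Q1)--(Q3) are those of \cite{XY}, except that we take \(G\) and
\(\zeta\) to be defined on \(\mathcal B\). This is no restriction when
\(\partial O\) is of class \(C^{2,\gamma}\). Throughout,
\(u\in C([0,T]\times\overline O)\) is a viscosity solution of \eqref{eq:pde}
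that takes its data pointwise. Thus \(\HH[F^a[\varphi]]\ge0\) where a
\(C^{1,2}\) function \(\varphi\) touches \(u\) from above, and the reverse
inequality holds where it touches from below. For Bellman equations with
Lipschitz data, existence is proved in \cite[Theorem~3.5]{PRR}.

Constants depend only on the quantities in Assumption~\ref{ass:main}, on
\(N,p,T,\mathcal B\), and on the cubature and interpolation constants below.
The function \(-u\) solves a problem of the same form. Hence each one-sided
statement has a mirror image, which we use without a separate proof.

Put
\[
w=u-G,\qquad v=w/\zeta,\qquad g^a=F^a[G],\qquad b^a=-L^a\zeta\ge\beta,\qquad
q^a=(\sigma^a)^\top D\zeta .
\]
Uniformly in \(a\), the functions \(g^a,b^a,L_0^a\zeta\) are
\(\gamma\)-H\"older and \(q^a\) is Lipschitz. For the last assertion, note that
bounds on \(\partial_t\zeta\) and \(D^2\zeta\) make \(D\zeta\)
one-half-H\"older in time. The product rule gives
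\begin{equation}
F^a[G+\zeta\phi]=g^a+L^a(\zeta\phi),\qquad
L^a(\zeta\phi)=-b^a\phi+q^a\cdot(\sigma^a)^\top D\phi+\zeta L_0^a\phi .
\label{eq:product}
\end{equation}

\subsection{Comparison with strict classical supersolutions}

\begin{lemma}
\label{lem:comparison}
Let \(\DD\) be relatively open in \([t_0,T)\times O\), and let
\(\varphi\in C^{1,2}(\DD)\cap C(\overline\DD)\). If
\(\HH[F^a[\varphi]]<0\) in \(\DD\) and \(u\le\varphi\) on
\(\overline\DD\setminus\DD\), then \(u\le\varphi\) in \(\DD\).
\end{lemma}

\begin{proof}
Otherwise, for small \(\varepsilon>0\), the function
\(u-\varphi-\varepsilon/(t-t_0)\) has a maximum \(m>0\) at a point of \(\DD\)
with \(t>t_0\). Since \(r^a\ge0\), adding \(m+\varepsilon/(t-t_0)\) to
\(\varphi\) decreases every \(F^a\). This contradicts the viscosity
inequality.
\end{proof}

Fix \(K\ge\max\{1,C_{\rm comp},(1+\sup_a\|g^a\|_\infty)/\beta\}\). Then
\(F^a[G+K\zeta]\le-1\) and \(F^a[G-K\zeta]\ge1\), so
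\begin{equation}
|v|\le K\quad\text{in }Q_T .
\label{eq:sandwich}
\end{equation}

\section{The stopped cubature scheme}
\label{sec:scheme}

\subsection{Branches, weights, and update}

We recall the scheme of \cite{CPS,XY}. Let \(t_n=n\dt\) be a uniform partition
of \([0,T]\), and let \(\{x_i\}\subset\overline O\) be a finite set of nodes.
Wherever it is evaluated, the interpolant
\(I[\Phi](x)=\sum_i\lambda_i(x)\Phi_i\) is assumed to satisfy
\[
\lambda_i\ge0,\qquad\sum_i\lambda_i=1,\qquad
\Bigl|\sum_i\lambda_ix_i-x\Bigr|\le Ch^2,\qquad
|x_i-x|\le Ch\ \text{ if }\lambda_i>0 .
\]
The piecewise linear interpolation of \cite{XY} has these properties. Fix
finitely many \(\rho_j>0\) and \(\eta_j\in\R^p\) with \(\sum_j\rho_j=1\) and
\(\sum_j\rho_j\eta_j\eta_j^\top=I_p\).

At a node \((t_n,x_i)\in Q_T\), freeze the coefficients for a control \(a\) and
form the branches
\[
\Gamma_j^\pm(s)=x_i+s^2\mu^a\pm s\sigma^a\eta_j,\qquad0\le s\le\sqrt\dt .
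\]
If a branch meets \(\partial O\), let \(s_j^\pm\) be its first contact and set
\(V_j^\pm=G(t_n+(s_j^\pm)^2,\Gamma_j^\pm(s_j^\pm))\). Otherwise set
\(s_j^\pm=\sqrt\dt\) and \(V_j^\pm=I[\Phi](\Gamma_j^\pm(\sqrt\dt))\). The
effective time, the weights, and the fixed-control row are
\[
\tau=\Bigl(\sum_j\frac{\rho_j}{s_j^+s_j^-}\Bigr)^{-1},\qquad
\pi_j^\pm=\frac{\tau\rho_j}{s_j^\pm(s_j^++s_j^-)},\qquad
S^a_{n,i}[\Phi]=\sum_{j,\pm}\frac{\pi_j^\pm V_j^\pm}{1+r^a(s_j^\pm)^2}+\tau f^a .
\]
Direct substitution gives
\begin{equation}
\sum_{j,\pm}\pi_j^\pm=1,\qquad\pi_j^+s_j^+=\pi_j^-s_j^-,\qquad
\pi_j^+(s_j^+)^2+\pi_j^-(s_j^-)^2=\tau\rho_j .
\label{eq:moments}
\end{equation}
The numerical solution equals \(\Psi\) at terminal nodes and \(G\) at lateral
nodes, and satisfies
\begin{equation}
u_{h,i}^n=\HH\bigl[S^a_{n,i}[u_h^{n+1}]\bigr]\qquad\text{at nodes of }Q_T .
\label{eq:scheme}
\end{equation}
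We write
\[
v_h=\frac{u_h-G}{\zeta},\qquad e_h=\dt^{\gamma/2}+\frac{h^2}{\dt},\qquad
\EE=e_h+\max_{n,i}|u(t_n,x_i)-u_{h,i}^n| ,
\]
and always assume \(e_h\le1\). Then \(h\le\sqrt\dt\le e_h\), so a row reads only
nodes within distance \(Ce_h\).

\subsection{Consistency and localized comparison}

The following estimate is proved in \cite{XY} for the functions
\(G\pm K\zeta\). We need its dependence on the test function.

\begin{proposition}
\label{prop:discrete}
There is \(C_0\) such that, if \(\varphi=G\) on the lateral boundary, then
\begin{equation}
\bigl|S^a_{n,i}[\varphi(t_{n+1},\cdot)]-\varphi(t_n,x_i)
-\tau F^a[\varphi](t_n,x_i)\bigr|\le C_0\,\tau e_h\|\varphi\|_{2,\gamma}
\label{eq:consistency}
\end{equation}
for every row. Suppose in addition that
\(\HH[F^a[\varphi]]<-C_0e_h\|\varphi\|_{2,\gamma}\) on a set \(\DD\subset Q_T\),
and that \(u_h\le\varphi\) at all nodes outside \(\DD\) that are read by rows
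in \(\DD\). Then \(u_h\le\varphi\) at the nodes of \(\DD\).
\end{proposition}

\begin{proof}
For \(s=s_j^\pm\) and \(y=\pm\sigma^a\eta_j\), Taylor's formula at
\((t_n,x_i)\) gives
\[
\frac{\varphi(t_n+s^2,\Gamma_j^\pm(s))}{1+r^as^2}
=\varphi+sD\varphi\cdot y
+s^2\bigl(\partial_t\varphi+\mu^a\cdot D\varphi
+\tfrac12y^\top D^2\varphi\,y-r^a\varphi\bigr)
+O\bigl(s^2\dt^{\gamma/2}\|\varphi\|_{2,\gamma}\bigr).
\]
A stopped branch reads the exact value of \(\varphi\). An unstopped branch has
interpolation error \(O(h^2\|\varphi\|_{2,\gamma})\) and weight at most
\(\tau\rho_j/\dt\). Summing with \eqref{eq:moments} proves
\eqref{eq:consistency}.

At a node of \(\DD\) it follows that
\(\HH[(S^a_{n,i}[\varphi]-\varphi)/\tau]<0\). Multiplication by the positive
numbers \(\tau=\tau(a)\) preserves the sign of each entry, so
\(\HH[S^a_{n,i}[\varphi]]\le\varphi\). The rows are monotone, and backward
induction in \(n\) completes the proof.
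\end{proof}

Taking \(\varphi=G\pm K\zeta\), we find \(e_*>0\) such that
\begin{equation}
|u_h-G|\le K\zeta\quad\text{at all nodes whenever }e_h\le e_* .
\label{eq:discrete-sandwich}
\end{equation}

\section{Two-point estimates}
\label{sec:twopoint}

\subsection{The doubled operator}

Fix a time shift \(\theta\in[0,T)\) and a length \(\varepsilon>0\). For
\(t\le T-\theta\) and \(x,y\in\overline O\), write
\[
z=(t,x),\quad z'=(t+\theta,y),\quad Y=|x-y|^2+\theta,\quad
J=1+Y/\varepsilon^2,\quad\xi=\zeta(z)-\zeta(z').
\]
For functions \(\Phi(t,x,y)\), define
\[
\LL^a\Phi=\partial_t\Phi
+\tfrac12\tr\bigl(\Sigma^a(\Sigma^a)^\top D^2_{(x,y)}\Phi\bigr)
+\mu^a(z)\cdot D_x\Phi+\mu^a(z')\cdot D_y\Phi-r^a(z)\Phi,
\qquad\Sigma^a=\binom{\sigma^a(z)}{\sigma^a(z')}.
\]
The Lipschitz bounds give \(\LL^aY\le CY\) and
\(|(\Sigma^a)^\top DY|\le CY\). We shall use
\begin{equation}
\LL^aJ\le CJ,\qquad|(\Sigma^a)^\top DJ|\le CJ,\qquad
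Y^{\gamma/2}\le\varepsilon^\gamma J .
\label{eq:J}
\end{equation}

\begin{lemma}[Two-point comparison]
\label{lem:doubling}
There is \(C_1\) with the following property. Let \(|c|\le K\) and
\(W=w-c\zeta\). Let \(\Phi\) be of class \(C^{1,2}\) on
\([t_1,T-\theta]\times\overline O\times\overline O\), with
\(\sup_a\LL^a\Phi<-C_1Y^{\gamma/2}\). If \(|W(z)-W(z')|\le\Phi\) whenever
\(t=T-\theta\), \(x\in\partial O\), or \(y\in\partial O\), then this inequality
holds everywhere.
\end{lemma}

\begin{proof}
The function \(W\) solves \(\HH[L^aW+g^a-cb^a]=0\). Let
\(U=\pm(W(z)-W(z'))\), and suppose that \(U-\Phi\) has a positive interior
maximum. We apply the parabolic Crandall--Ishii lemma
\cite[Theorem~8.3]{CIL}, with time reversed, and subtract the two viscosity
inequalities by means of \eqref{eq:H}. We test the matrix inequality on the
columns of \(\Sigma^a\) and let its auxiliary parameter tend to zero. The
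zero-order and source terms contribute at most
\(-r^a(z)U+CY^{\gamma/2}\), and \(U>\Phi\). Therefore
\begin{equation}
\sup_a\LL^a\Phi\ge-C_1Y^{\gamma/2}
\label{eq:at-maximum}
\end{equation}
at the maximum, a contradiction. A maximum at \(t=t_1\) is avoided by adding a
small multiple of \(1/(t-t_1)\) to \(\Phi\), as in
Lemma~\ref{lem:comparison}.
\end{proof}

\begin{lemma}[Global H\"older bound]
\label{lem:holder}
The function \(w\) is \(\gamma\)-H\"older on \([0,T]\times\overline O\), with
seminorm at most \(C\).
\end{lemma}

\begin{proof}
Let \(\varepsilon\le1\) and \(y\in\overline O\). Consider
\[
G(t,x)+w(T,y)\pm
B\varepsilon^\gamma\bigl(1+\varepsilon^{-2}(|x-y|^2+\Lambda(T-t))\bigr).
\]
For large fixed \(B\) and \(\Lambda\), these are a strict supersolution and a
strict subsolution. They enclose \(u\) at the terminal time. They also enclose
it on the lateral boundary, where \(w(t,x)=0=w(T,x)\).
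Lemma~\ref{lem:comparison} and a choice of \(\varepsilon\) give
\(|w(t,x)-w(T,y)|\le C(|x-y|+\sqrt{T-t})^\gamma\).

If \(x\) or \(y\) lies on \(\partial O\), then
\(|w(z)-w(z')|\le K|\xi|\le CY^{\gamma/2}\). By \eqref{eq:J},
Lemma~\ref{lem:doubling} therefore applies with \(c=0\) and
\(\Phi=B\varepsilon^\gamma e^{\Lambda(T-t)}J\), after \(B\) and \(\Lambda\) are
enlarged. Choosing \(\varepsilon^2=Y\) at a given pair of points proves the
claim.
\end{proof}

\subsection{Continuity along level sets of the barrier}

In the next estimate, the leading term is proportional to the local
oscillation \(\omega\) of \(v\) rather than to the global bound \(K\). This is
what permits iteration. For \(z_0=(t_0,x_0)\), put
\[
d_{z_0}(z)=\bigl(|x-x_0|^2+|t-t_0|+\zeta(z)\bigr)^{1/2}.
\]
Note that \(d_{z_0}\le d_{z_1}+\varrho(z_0,z_1)\).

\begin{proposition}[Level-set estimate]
\label{prop:level}
Let \(z_1=(t_1,x_1)\) and \(z_1'=(t_1+\theta,y_1)\) belong to \(Q_T\), with
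\(\theta\ge0\), \(\zeta(z_1)=\zeta(z_1')=\delta\), and
\(\varrho(z_1,z_1')\le\varepsilon\le\sqrt\delta\). Suppose that \(|c|\le K\),
\(\omega>0\), and
\begin{equation}
|v-c|\le\omega\bigl(1+d_{z_1}/\sqrt\delta\bigr)\quad\text{in }Q_T .
\label{eq:growth}
\end{equation}
Then, with \(T_1=T-t_1-\theta\),
\[
|v(z_1)-v(z_1')|\le
C\Bigl(\frac{\omega\varepsilon}{\sqrt\delta}+\frac{\varepsilon^\gamma}{T_1}\Bigr).
\]
\end{proposition}

\begin{proof}
We construct a function \(\Phi\) for Lemma~\ref{lem:doubling}, with
\(W=w-c\zeta\).

\smallskip
\noindent\emph{An absorbing term.}
By \eqref{eq:J} and the product rule, there is \(C_*\) such that
\[
\LL^a(\chi(z)J)\le
J\bigl(L^a\chi+C_*\chi+C_*|(\sigma^a)^\top D\chi|\bigr)(z)
\]
for every nonnegative \(\chi\in C^{1,2}\). Take
\(\chi=e^{C_*(T-t)}\psi(\zeta)\), where \(\psi(s)=1-e^{-ms}\) and
\(m=C_*^2/\beta\). Since \(\psi(s)\ge s\psi'(s)\), the expression in
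parentheses is at most
\[
e^{C_*(T-t)}\psi'(\zeta)\bigl(-\beta-\tfrac m2|q^a|^2+C_*|q^a|\bigr)
\le-\tfrac\beta2\,\psi'(\|\zeta\|_\infty).
\]
After multiplying \(\chi\) by a constant, we have
\begin{equation}
0\le\chi\le C\zeta,\qquad\LL^a(\chi(z)J)\le-J .
\label{eq:chi}
\end{equation}

\smallskip
\noindent\emph{The boundary values.}
Put \(\lambda=\varepsilon\sqrt\delta\), \(l=2K\lambda/\omega\), and
\[
P=1+\frac{|x-x_1|^2+t-t_1+Y+\zeta(z)+\zeta(z')}{\delta},\qquad
\Theta(\xi)=6K\bigl(\sqrt{\xi^2+l^2}-l\bigr).
\]
Then
\[
\Theta(\xi)\ge\min\{2K|\xi|,\ \omega\xi^2/\lambda\},\qquad|\Theta'|\le6K,
\qquad0\le\Theta''\le3\omega/\lambda .
\]
If \(x\) or \(y\) lies on \(\partial O\), then \(W\) vanishes at one of
\(z,z'\), and \(\zeta=|\xi|\) at the other. At both points
\(d_{z_1}^2\le2\delta P\). Thus \eqref{eq:sandwich}, \eqref{eq:growth}, and
Young's inequality give
\[
|W(z)-W(z')|\le\min\{2K,3\omega\sqrt P\}\,|\xi|\le\Theta(\xi)+3\omega\lambda P .
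\]
At \(t=T-\theta\), Lemma~\ref{lem:holder} gives
\(|W(z)-W(z')|\le C_2\varepsilon^\gamma J\). Hence, for any \(B\ge0\), the
function
\[
\Phi=\Theta(\xi)+3\omega\lambda P+C_2\varepsilon^\gamma\frac{t-t_1}{T_1}J
+B\chi(z)J
\]
satisfies the boundary and terminal conditions of Lemma~\ref{lem:doubling}.

\smallskip
\noindent\emph{The differential inequality.}
The chain rule yields
\begin{align*}
\LL^a\Theta(\xi)
&\le\Theta'(\xi)\bigl(L_0^a\zeta(z)-L_0^a\zeta(z')\bigr)
+\tfrac12\Theta''(\xi)|q^a(z)-q^a(z')|^2\\
&\le CY^{\gamma/2}+C\omega Y/\lambda
\le C\bigl(\varepsilon^\gamma+\omega\varepsilon/\sqrt\delta\bigr)J .
\end{align*}
The second term of \(\Phi\) contributes at most
\(C\omega\lambda/\delta=C\omega\varepsilon/\sqrt\delta\), and the third at most
\(C\varepsilon^\gamma J/T_1\). Take
\(B=C'(\omega\varepsilon/\sqrt\delta+\varepsilon^\gamma/T_1)\) with \(C'\)
large. By \eqref{eq:chi},
\(\sup_a\LL^a\Phi<-C_1\varepsilon^\gamma J\le-C_1Y^{\gamma/2}\), so
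Lemma~\ref{lem:doubling} applies. At \((t_1,x_1,y_1)\) we have \(\xi=0\),
\(P\le4\), and \(J\le2\). Consequently
\[
\delta\,|v(z_1)-v(z_1')|\le12\,\omega\varepsilon\sqrt\delta+CB\delta .\qedhere
\]
\end{proof}

\section{Quantitative flux bounds}
\label{sec:flux}

Fix a center \(z_0=(t_0,x_0)\in[0,T)\times\overline O\). We use the boxes and
the frozen Hamiltonian
\[
\mathcal Q_R=\{z\in Q_T:d_{z_0}(z)<R\},\qquad
H(c,M)=\HH\bigl[g^a(z_0)-c\,b^a(z_0)+M|q^a(z_0)|^2\bigr].
\]
A box has width \(R\) and height \(R^2\) in \(\zeta\), which is the scaling at
a characteristic point. The arguments \(c\) and \(M\) play the roles of the
slope and the curvature of \(w\) as a function of \(\zeta\).

\subsection{Two local barriers}

\begin{lemma}[Power barrier]
\label{lem:power}
There are \(\theta_1,\varepsilon_*\in(0,1)\) and \(M_0\ge1\) with the following
property. Let \(|c|\le3K\), \(R\le1\), \(R^2<T-t_0\), and
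\(R^\gamma\le\varepsilon_*\omega\). If
\[
v\le c+\omega\ \text{ in }\mathcal Q_R,\qquad H(c,M_0\omega/R^2)\le0,
\]
then \(v\le c+\omega/2\) in \(\mathcal Q_{\theta_1R}\).
\end{lemma}

\begin{proof}
Let \(P=|x-x_0|^2+((t-t_0)^2+\theta_1^4R^4)^{1/2}+\zeta\). With constants
independent of \(\theta_1\) and \(R\),
\[
|L_0^aP|\le C,\qquad\zeta\le P,\qquad
|q^a|+|(\sigma^a)^\top DP|\le C\bigl(|q^a(z_0)|+\sqrt P\bigr).
\]
For \(\kappa\in(0,1)\), formula \eqref{eq:product} and concavity of
\(P\mapsto P^\kappa\) give
\[
L^a(\zeta P^\kappa)\le(C\kappa-\beta)P^\kappa+CP^{\kappa-1}|q^a(z_0)|^2 .
\]
Fix \(\kappa\) with \(C\kappa\le\beta\), and then \(\theta_1\) with
\((2\theta_1^2)^\kappa\le1/4\). Put
\(\phi=c+\omega/4+\omega(P/R^2)^\kappa\). Since \(P\ge\theta_1^2R^2\), the
choice \(M_0=1+C\theta_1^{2\kappa-2}\) gives
\[
\HH\bigl[F^a[G+\zeta\phi]\bigr]\le H(c,M_0\omega/R^2)+CR^\gamma-\beta\omega/4<0
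\quad\text{in }\mathcal Q_R
\]
when \(\varepsilon_*\) is small. Where \(d_{z_0}=R\) we have
\(\phi\ge c+\omega\). Lemma~\ref{lem:comparison} gives \(v\le\phi\) in
\(\mathcal Q_R\). In \(\mathcal Q_{\theta_1R}\) we have \(P\le2\theta_1^2R^2\),
and hence \(\phi\le c+\omega/2\).
\end{proof}

The second barrier will serve for both the equation and the scheme. For
\(\ell\in(0,1]\) and \(\delta>0\), set
\begin{equation}
\Pi=\frac{|x-x_0|^2}{\ell^2}+\frac{(t-t_0)^2}{\ell^4},\qquad
\DD_{\ell,\delta}=\{z\in Q_T:\Pi<1,\ \zeta<\delta\}.
\label{eq:Pi}
\end{equation}

\begin{lemma}[Quadratic barrier]
\label{lem:quadratic}
Let \(|c|\le3K\), \(k_0\ge0\), \(0<k_2\le k_1\), and
\(0\le M\le k_2/(4\delta)\). Put
\[
\phi_\pm=c\pm\bigl(k_0+k_1\Pi-k_2\zeta/\delta\bigr),\qquad
\mathfrak r=\ell^\gamma+k_2+\frac{k_1^2\delta}{k_2\ell^2}+M\ell^2 .
\]
Then, in \(\DD_{\ell,\delta}\),
\begin{align*}
\HH\bigl[F^a[G+\zeta\phi_+]\bigr]&\le H(c,-M)-\beta k_0+C\mathfrak r,\\
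\HH\bigl[F^a[G+\zeta\phi_-]\bigr]&\ge H(c,M)+\beta k_0-C\mathfrak r .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:product},
\[
F^a[G+\zeta\phi_+]\le g^a-cb^a-\beta k_0
+Ck_1\Bigl(\frac{|q^a|}{\ell}+\frac{\delta}{\ell^2}\Bigr)
+Ck_2-\frac{k_2}{\delta}|q^a|^2 .
\]
Young's inequality and \(k_2\le k_1\) bound the term containing \(k_1\) by
\(k_2|q^a|^2/(2\delta)+Ck_1^2\delta/(k_2\ell^2)\). The remaining negative term
satisfies
\[
-\frac{k_2}{2\delta}|q^a|^2\le-2M|q^a|^2\le-M|q^a(z_0)|^2+CM\ell^2 .
\]
Freezing \(g^a-cb^a\) at \(z_0\) costs \(C\ell^\gamma\). Now apply
\eqref{eq:H}. The second inequality is the mirror image of the first.
\end{proof}

\subsection{Decay of oscillation and existence of the flux}

\begin{lemma}[One step of decay]
\label{lem:step}
There are \(\vartheta,\nu,\varepsilon_0\in(0,1)\) with the following property.
Let \([m,m+\omega]\subset[-K,K]\), \(R\le1\), and
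\(R^\gamma\le\varepsilon_0\omega(T-t_0)\). Suppose that
\begin{equation}
m\le v\le m+\omega\ \text{ in }\mathcal Q_R,\qquad
|v-m|\le2\omega(1+d_{z_0}/R)\ \text{ in }Q_T .
\label{eq:step}
\end{equation}
Then the values of \(v\) in \(\mathcal Q_{\vartheta R}\) lie in a subinterval of
\([m,m+\omega]\) of length \((1-\nu)\omega\).
\end{lemma}

\begin{proof}
We choose small constants \(\varepsilon_1,\varepsilon_2,\varepsilon_0\le1/4\),
in this order, and set
\[
\delta=\frac{\varepsilon_2R^2}{4M_0},\qquad\ell=\varepsilon_1\sqrt\delta,\qquad
M=\frac{M_0\omega}{2R^2}=\frac{\varepsilon_2\omega}{8\delta}.
\]
For small \(\varepsilon_0\) we have \(R^2\le(T-t_0)/2\) and
\(R^\gamma\le\varepsilon_*\omega/2\). Also
\(d_{z_0}^2\le2\ell^2+\delta<R^2\) on the closure of \(\DD_{\ell,\delta}\).

\smallskip
\noindent\emph{The top of the box.}
Let \(\mathcal S=\{\Pi\le1,\ \zeta=\delta\}\cap Q_T\). Any two points of
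\(\mathcal S\) are within distance \(4\ell\le\sqrt\delta\). By \eqref{eq:step},
condition \eqref{eq:growth} holds at each of them with \(c=m\) and with
\(4\omega\) in place of \(\omega\). Proposition~\ref{prop:level} gives
\[
\osc_{\mathcal S}v\le C(\varepsilon_1+\varepsilon_0)\omega\le\omega/2,
\]
where \(C\) does not depend on \(\varepsilon_2\). This fixes
\(\varepsilon_1\). Therefore either \(v\ge m+\omega/4\) on \(\mathcal S\), or
\(v\le m+3\omega/4\) on \(\mathcal S\). The rest of the proof uses only this
alternative and the first condition in \eqref{eq:step}. By symmetry we assume
the first case. It includes the possibility that \(\mathcal S\) is empty.

\smallskip
\noindent\emph{The sign alternative.}
Let \(c=m+\omega/2\). If \(H(c,M)\le0\), Lemma~\ref{lem:power} with
\(\omega/2\) in place of \(\omega\) gives \(v\le m+3\omega/4\) in
\(\mathcal Q_{\theta_1R}\).

Suppose instead that \(H(c,M)>0\). In Lemma~\ref{lem:quadratic} take
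\(k_0=(1-\varepsilon_2)\omega/2\), \(k_1=\varepsilon_2\omega\), and
\(k_2=k_1/2\). Then
\[
\phi_-=m+\varepsilon_2\omega\Bigl(\frac12-\Pi+\frac{\zeta}{2\delta}\Bigr),
\qquad
\HH\bigl[F^a[G+\zeta\phi_-]\bigr]\ge
\Bigl(\frac\beta4-C\varepsilon_0-C\frac{\varepsilon_2}{\varepsilon_1^2}\Bigr)\omega>0
\]
in \(\DD_{\ell,\delta}\), once \(\varepsilon_2\) and \(\varepsilon_0\) are
small. Where \(\Pi=1\) we have \(\phi_-\le m\le v\), and on \(\mathcal S\) we
have \(\phi_-\le m+\varepsilon_2\omega\le v\). Lemma~\ref{lem:comparison} gives
\(v\ge\phi_-\) in \(\DD_{\ell,\delta}\). In \(\mathcal Q_{\ell/4}\) we have
\(\Pi<1/4\), so \(v\ge m+\varepsilon_2\omega/4\) there.

The lemma follows with \(\nu=\varepsilon_2/4\) and
\(\vartheta=\min\{\theta_1,\ell/(4R)\}\), which does not depend on \(R\).
\end{proof}

\begin{theorem}[Boundary gradient estimate]
\label{thm:regularity}
Under Assumption~\ref{ass:main}, there are \(\alpha_0\in(0,\gamma]\) and \(C\)
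such that, for every center \(z_0\) and every \(R>0\),
\begin{equation}
\osc_{\mathcal Q_R}v\le\frac{CR^{\alpha_0}}{T-t_0}.
\label{eq:decay}
\end{equation}
With \(\alpha=\gamma\alpha_0/5\), the function \(v\) extends to
\([0,T)\times\overline O\) and satisfies there
\begin{equation}
|v(z)-v(z_0)|\le\frac{C\varrho(z,z_0)^\alpha}{T-t_0}.
\label{eq:v-holder}
\end{equation}
In particular, if \(x_0\in\partial O\), then
\(|u-G-v(z_0)\zeta|\le C\varrho(\cdot,z_0)^{1+\alpha}/(T-t_0)\). Thus the
boundary gradient \(Du:=DG+vD\zeta\) exists and is H\"older continuous on
\([0,T']\times\partial O\) for every \(T'<T\).
\end{theorem}

\begin{proof}
Choose \(\alpha_0\le\gamma\) with
\(\vartheta^{\alpha_0}\ge\max\{1-\nu,1/2\}\). Set
\[
R_0^\gamma=\min\{1,2K\varepsilon_0(T-t_0)\},\qquad R_j=\vartheta^jR_0,\qquad
\omega_j=2K\vartheta^{j\alpha_0}.
\]
Then \(R_j^\gamma\le\varepsilon_0\omega_j(T-t_0)\) for all \(j\). We construct
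nested intervals \(I_j=[m_j,m_j+\omega_j]\) containing
\(v(\mathcal Q_{R_j})\). The first is \(I_0=[-K,K]\), which contains all values
of \(v\).

Given \(I_0,\dots,I_j\), we verify the second condition in \eqref{eq:step}. It
is clear if \(j=0\) or \(z\in\mathcal Q_{R_j}\). Otherwise let \(i<j\) be the
largest index with \(z\in\mathcal Q_{R_i}\), or \(i=0\) if there is none. Then
\(v(z)\) and \(m_j\) lie in \(I_i\), and \(d_{z_0}(z)\ge R_{i+1}\ge R_j\).
Hence
\[
|v(z)-m_j|\le\omega_i
=\vartheta^{-\alpha_0}\omega_j(R_{i+1}/R_j)^{\alpha_0}
\le2\omega_j\,d_{z_0}(z)/R_j .
\]
Lemma~\ref{lem:step} now provides \(I_{j+1}\). It follows that
\(\osc_{\mathcal Q_R}v\le4K(R/R_0)^{\alpha_0}\). Since
\(R_0^{-\alpha_0}\le R_0^{-\gamma}\le C/(T-t_0)\), this proves
\eqref{eq:decay}.

For \eqref{eq:v-holder}, let \(z,z_0\in Q_T\) and
\(\varepsilon=\varrho(z,z_0)\). By \eqref{eq:sandwich} we may assume
\(\varepsilon\le1\). If \(\zeta(z_0)\ge\varepsilon^{\gamma/2}\),
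Lemma~\ref{lem:holder} gives
\[
|v(z)-v(z_0)|\le\frac{|w(z)-w(z_0)|+K|\zeta(z)-\zeta(z_0)|}{\zeta(z_0)}
\le C\varepsilon^{\gamma/2}.
\]
Otherwise both points lie in \(\mathcal Q_R\) with
\(R=C\varepsilon^{\gamma/4}\), and \eqref{eq:decay} applies. The last
assertions follow because \(\zeta\le C\varrho(\cdot,z_0)\) when
\(x_0\in\partial O\).
\end{proof}

\subsection{The flux error of the stopped scheme}

Dividing a maximum-norm bound by \(\zeta\) gives nothing where \(\zeta\) is
smaller than the error. In that layer we use the regularity of \(v\) to
determine the sign of the frozen Hamiltonian. The quadratic barrier then
controls \(v_h\) at every distance from the wall.

\begin{theorem}[Flux error bound]
\label{thm:flux}
Let Assumption~\ref{ass:main} hold, let \(u_h\) solve \eqref{eq:scheme}, and
suppose that \(e_h\le e_*\). Then, at every node with \(t_n<T\),
\begin{equation}
|u(t_n,x_i)-u_{h,i}^n|\le\frac{C\,\EE^\alpha}{T-t_n}\,\zeta(t_n,x_i).
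\label{eq:flux}
\end{equation}
If \(x_i\in O\), \(\bar x\in\partial O\), and \(d=|x_i-\bar x|\), then
\begin{equation}
\left|\frac{u_{h,i}^n-G(t_n,\bar x)}{d}
-Du(t_n,\bar x)\cdot\frac{x_i-\bar x}{d}\right|
\le\frac{C(\EE^\alpha+d^\alpha)}{T-t_n}.
\label{eq:quotient}
\end{equation}
\end{theorem}

\begin{proof}
Take a node of \(Q_T\) as the center \(z_0\), and put \(c=v(z_0)\).

\smallskip
\noindent\emph{Choice of scales.}
Set
\[
R=\EE^{1/5},\qquad\omega=\frac{C_3R^{\alpha_0}}{T-t_0},\qquad\delta=\omega^2R^2 .
\]
Here \(C_3\ge\max\{1,T/\varepsilon_*\}\) is so large that
\(\osc_{\mathcal Q_{2R}}v\le\omega\), by \eqref{eq:decay}. We show that
\(|v_h(z_0)-c|\le C\omega\). By \eqref{eq:sandwich} and
\eqref{eq:discrete-sandwich}, we may assume that \(\omega\) is below any fixed
constant. Then \(R\le R^\gamma\le\varepsilon_*\omega\), \(R^2<T-t_0\), and
\begin{equation}
\EE=R^5\le\omega\delta,\qquad e_hR^{-4}\le\omega,\qquad\omega/\delta\le R^{-3}.
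\label{eq:scales}
\end{equation}
In particular \(|v_h-v|\le\omega\) at nodes where \(\zeta\ge\delta\). We may
therefore assume \(\zeta(z_0)<\delta\), so that
\(z_0\in\mathcal Q_{\theta_1R}\).

\smallskip
\noindent\emph{Signs of the Hamiltonian.}
Let \(M=3M_0\omega/R^2\). We claim that
\begin{equation}
H(c-2\omega,M)>0,\qquad H(c+2\omega,-M)<0 .
\label{eq:signs}
\end{equation}
Indeed, \(v\le(c-2\omega)+3\omega\) in \(\mathcal Q_R\). If the first
inequality failed, Lemma~\ref{lem:power} would give
\(v(z_0)\le c-\omega/2\), which is false. The second inequality is the mirror
image.

\smallskip
\noindent\emph{Discrete comparison.}
Take \(\ell=R\) in \eqref{eq:Pi}, and define
\[
\phi=c+2\omega+k_0+2K\Pi-\omega\zeta/\delta,\qquad\varphi=G+\zeta\phi,
\qquad2\omega\le k_0\le1 .
\]
For small \(\omega\) we have \(M\le\omega/(4\delta)\). Thus
Lemma~\ref{lem:quadratic} applies with \(k_1=2K\) and \(k_2=\omega\), and
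\(\mathfrak r\le C\omega\). By \eqref{eq:scales},
\(\|\varphi\|_{2,\gamma}\le CR^{-4}\). Together with \eqref{eq:signs}, this
gives
\[
\HH\bigl[F^a[\varphi]\bigr]+C_0e_h\|\varphi\|_{2,\gamma}\le-\beta k_0+C\omega<0
\quad\text{in }\DD_{R,\delta}
\]
for \(k_0=C_4\omega\) with \(C_4\) fixed and large.

Consider a node outside \(\DD_{R,\delta}\) that is read by a row in
\(\DD_{R,\delta}\). It satisfies \(\zeta\le\delta+Ce_h\le2\delta\), and hence
\(\phi\ge c+2\omega+2K\Pi\). If it is a lateral node, then \(u_h=\varphi\). If
\(\Pi\ge1\), which includes terminal nodes, then \(\phi\ge K\), and
\eqref{eq:discrete-sandwich} gives \(u_h\le\varphi\). In the remaining case the
node lies in \(\mathcal Q_{2R}\) and has \(\zeta\ge\delta\), so
\(v_h\le c+2\omega\le\phi\).

Proposition~\ref{prop:discrete} now yields
\(v_h(z_0)\le\phi(z_0)\le c+C\omega\). The lower bound is symmetric. This
proves \eqref{eq:flux}, since \(\alpha\le\alpha_0/5\) and the case \(\EE>1\) is
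trivial. Finally, \eqref{eq:quotient} follows from \eqref{eq:flux}, the bound
\(\zeta(t_n,x_i)\le Cd\), and the expansion in Theorem~\ref{thm:regularity}.
\end{proof}

\begin{corollary}[Rate for Bellman equations]
\label{cor:rate}
In addition to Assumption~\ref{ass:main}, let \(\HH=\inf_a\), let \(A\) be a
compact metric space, let the coefficients be continuous in \(a\), and let
\(r^a,f^a,\Psi\) be uniformly Lipschitz. Use piecewise linear interpolation on
meshes satisfying \textup{(G1)--(G4)} of \cite{XY}, with
\(\dt\asymp h^{10/7}\). Then, for small \(h\),
\[
|v-v_h|\le\frac{Ch^{\alpha\gamma/7}}{T-t}\qquad\text{at all nodes of }Q_T .
\]
\end{corollary}

\begin{proof}
Under these hypotheses, \cite[Theorem~5.9]{XY} states that the maximum nodal
error is \(O(h^{1/7})\). Also \(e_h\le C(h^{5\gamma/7}+h^{4/7})\). Thus
\(\EE\le Ch^{\gamma/7}\).
\end{proof}

\subsection{Noncharacteristic boundaries}

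The exponents become explicit when every control diffuses across the boundary.
The diffusion may still have rank one, and it may vanish in the interior.

\begin{theorem}[Explicit exponents]
\label{thm:nonchar}
Let Assumption~\ref{ass:main} hold, and suppose that \(|q^a|\ge q_*>0\) on
\([0,T]\times\partial O\) for all \(a\). Let \(0<s<\gamma\) and \(T'<T\). Then
\(v\) is \(s\)-H\"older on \([0,T']\times\partial O\). If \(e_h\le e_*\), then
\[
|u-u_h|\le C\,\EE^{s/(1+s)}\,\zeta\qquad\text{at all nodes with }t_n\le T' .
\]
Here \(C\) also depends on \(s,T',q_*\), and \(\zeta\).
\end{theorem}

\begin{proof}
\emph{A barrier on the whole strip.}
Fix \(T''\in(T',T)\). By compactness, \(|q^a|\ge q_*/2\) where \(t\le T''\) and
\(\zeta\) is small. Let \(\delta\) be small, \(t_0\le T'\),
\(\zeta(z_0)\le\delta\), and \(0<s\le\gamma\). For \(t\ge t_0\), put
\[
P=|x-x_0|^2+t-t_0+\delta^2,\qquad
\phi_s=P^{s/2}+\Lambda\delta^{s-1}(2\delta-\zeta),
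\]
and let \(\DD=\{z\in Q_T:t_0\le t<T'',\ \zeta<\delta\}\). For a large fixed
\(\Lambda\), formula \eqref{eq:product} gives
\[
L^a(\zeta\phi_s)\le\delta^{s-1}\bigl(C+\Lambda(C\delta-q_*^2/4)\bigr)
\le-\delta^{s-1}\quad\text{in }\DD .
\]
Hence there is \(B_0\) such that, for \(|c|\le K\) and \(B\ge B_0\), the
functions \(\varphi_\pm=G+\zeta(c\pm B\phi_s)\) satisfy
\begin{equation}
\pm F^a[\varphi_\pm]\le-\tfrac12B\delta^{s-1}\quad\text{in }\DD,\qquad
BP^{s/2}\ge2K\quad\text{for }t\ge T'' .
\label{eq:strip}
\end{equation}

\smallskip
\noindent\emph{Regularity.}
Say that \((\mathrm P_s)\) holds if, for each \(T'<T\),
\[
|v(z)-v(z')|\le C_{T'}\bigl(\varrho(z,z')+\zeta(z)\bigr)^s,\qquad
z\in[0,T']\times O,\quad z'\in Q_T .
\]
By \eqref{eq:sandwich}, \((\mathrm P_0)\) holds. We show that
\((\mathrm P_s)\) with \(0\le s<\gamma\) implies
\((\mathrm P_{(s+\gamma)/2})\). It suffices to treat points \(z,z'\) with
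\(t\le t'\le T'\) for which \(\delta=\varrho(z,z')+\zeta(z)+\zeta(z')\) is
small. Since \(|D\zeta|\) is bounded below in the strip, following
\(D\zeta(t,\cdot)\) from \(z\) leads to a point \(z_0\) with \(t_0=t\),
\(\zeta(z_0)=\delta\), and \(\varrho(z,z_0)\le C\delta\). Put \(c=v(z_0)\).

By \((\mathrm P_s)\), condition \eqref{eq:growth} holds at \(z_0\) with
\(\omega=C\delta^{s/2}\). Let \(\tilde z\) have \(\zeta(\tilde z)=\delta\) and
time in \([t_0,T'']\), and put \(\varepsilon=\varrho(\tilde z,z_0)\). We use
Proposition~\ref{prop:level} if \(\varepsilon\le\sqrt\delta\), and
\((\mathrm P_s)\) otherwise. In both cases
\[
|v(\tilde z)-c|\le C\delta^{s/2}(\varepsilon/\sqrt\delta)^\gamma
\le C\delta^{(s-\gamma)/2}P(\tilde z)^{\gamma/2}.
\]
Apply \eqref{eq:strip} with exponent \(\gamma\) and
\(B=C\delta^{(s-\gamma)/2}\). Lemma~\ref{lem:comparison} gives
\(|v-c|\le B\phi_\gamma\) in \(\DD\). At \(z\) and \(z'\) we have
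\(\phi_\gamma\le C\delta^\gamma\), so
\(|v(z)-v(z')|\le C\delta^{(s+\gamma)/2}\). Iteration proves \((\mathrm P_s)\)
for every \(s<\gamma\), and with it the first assertion.

\smallskip
\noindent\emph{The scheme.}
Let \(\delta=\EE^{1/(1+s)}\), which we may assume small. Where
\(\zeta\ge\delta\) we have \(|v-v_h|\le\delta^s\). Let \(z_0\in Q_T\) be a node
with \(t_0\le T'\) and \(\zeta(z_0)<\delta\), and put \(c=v(z_0)\). On
\([t_0,T]\times\mathcal B\) we have \(|\zeta|\le C\sqrt P\), and derivatives of
\(P^{s/2}\) of parabolic order \(j\) are \(O(P^{(s-j)/2})\). Therefore
\(\|\varphi_\pm\|_{2,\gamma}\le CB\delta^{s-2}\), and
\[
C_0e_h\|\varphi_\pm\|_{2,\gamma}\le CB\delta^{2s-1}<\tfrac12B\delta^{s-1}.
\]
Nodes read by rows in \(\DD\) have \(\zeta\le2\delta\), and so
\(\phi_s\ge P^{s/2}\). Those outside \(\DD\) are lateral, or have \(t\ge T''\),
or have \(t<T''\) and \(\zeta\ge\delta\). In the last case \((\mathrm P_s)\)
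gives \(|v_h-c|\le CP^{s/2}\). Thus \(\varphi_-\le u_h\le\varphi_+\) at all of
them for a fixed large \(B\). Proposition~\ref{prop:discrete} gives
\(|v_h(z_0)-c|\le B\phi_s(z_0)\le C\delta^s\).
\end{proof}

\section{Examples}
\label{sec:examples}

The three examples concern the barrier, the exponent, and the boundary
treatment. In all of them \(\HH=\inf_a\) and \(G=0\).

\subsection{Example 1: without a barrier the flux is infinite}

Let \(O=\{\psi>0\}\), where \(\psi\in C^{2,\gamma}(\R^N)\) and \(D\psi\ne0\) on
\(\partial O\). Let \(A\) be compact, and let the coefficients satisfy (A), be
independent of time, and be continuous in \(a\). Consider the Fichera-type
condition
\begin{equation}
L^a\psi(x)<0\quad\text{whenever }x\in\partial O\text{ and }
\sigma^a(x)^\top D\psi(x)=0 .
\label{eq:fichera}
\end{equation}

\begin{proposition}
If \eqref{eq:fichera} holds, there is a barrier satisfying
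\textup{(Q1)--(Q2)} that is comparable to \(\psi\). If \eqref{eq:fichera} fails
at \((x_0,a)\), then any continuous solution with \(f=-1\) and \(\Psi=0\)
satisfies \(u(t_0,x)/\psi(x)\to-\infty\) as \(x\to x_0\), for every \(t_0<T\).
\end{proposition}

\begin{proof}
The first part is a standard construction; compare \cite[Remark~3.1]{PRR}. By
compactness, \(L_0^a\psi-\frac m2|(\sigma^a)^\top D\psi|^2<0\) on
\(\partial O\times A\) for large \(m\). Then
\(\zeta=e^{\Lambda(T-t)}(1-e^{-m\psi})\) satisfies (Q2) near \(\partial O\),
and in all of \(O\) for large \(\Lambda\).

For the second part, put \(P=|x-x_0|^2+t-t_0+\psi\) and
\(\DD_R=\{z\in Q_T:t\ge t_0,\ P<R^2\}\), with \(R\) small. In \(\DD_R\),
\[
L^a\psi\ge-CR^\gamma,\qquad
|(\sigma^a)^\top D\psi|+|(\sigma^a)^\top DP|\le CR,\qquad\psi\le R^2 .
\]
For \(m,k\ge0\), the function \(\varphi=-\psi\,(m+k(1-P/R^2))\) therefore
satisfies \(F^a[\varphi]\le C(mR^\gamma+k)-1\). Fix \(k=1/(4C)\). If
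\(u\le-m\psi\) in \(\DD_R\) and \(mR^\gamma\le k\), then
Lemma~\ref{lem:comparison} gives \(u\le-(m+k/2)\psi\) in \(\DD_{R/2}\). That
lemma also gives \(u\le0\). Starting from a small \(R_0\), induction yields
\(u\le-\frac12jk\psi\) in \(\DD_{2^{-j}R_0}\) for all \(j\).
\end{proof}

For this class of problems, a common strict barrier is thus necessary for a
bounded flux. By Theorem~\ref{thm:regularity} it is sufficient for a H\"older
continuous one.

\subsection{Example 2: a cold wall with drift}

We add a constant drift to the rank-one diffusion in a disk studied in
\cite{XY}. Limited regularity at characteristic points is classical for linear
equations \cite{KN}. Here it also limits the rate of the scheme.

Fix \(s\in(0,1)\) and put \(\varepsilon=s/8\). Take \(T=1\), a single control,
and
\[
\zeta=x_2-\tfrac12|x|^2,\quad O=\{\zeta>0\}\subset\R^2,\quad
\sigma=\binom10,\quad\mu=\binom0{\frac12-\varepsilon},\quad r=0,\quad f=x_2,
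\quad\Psi=0 .
\]
Then \(L\zeta=-\varepsilon-(\frac12-\varepsilon)x_2\), so
Assumption~\ref{ass:main} holds with \(\gamma=1\). We use the two-point
cubature \(\rho_1=\eta_1=1\).

\begin{proposition}
At \(t=0\), the quotient \(v\) vanishes at the origin and satisfies
\(v\ge y^s/4\) at the points \((0,y)\in O\). On any mesh containing the node
\((0,\varepsilon\dt)\), one has \(v-v_h\ge\frac14(\varepsilon\dt)^s-2\dt\) at
that node at \(t=0\).
\end{proposition}

\begin{proof}
Let \(m=x_2-x_1^2/4=\zeta+x_1^2/4+x_2^2/2\). In \(O\) we have
\(x_2/2<m\le x_2<2\). Using \(Lm\ge1/8\) and \(\zeta\le m\), we obtain
\begin{align*}
L(\zeta m^s)
&\ge m^sL\zeta+sm^{s-1}\Bigl(\frac{x_1^2}2+\frac\zeta8-\frac{x_1^2}8\Bigr)\\
&\ge m^s\Bigl(-\varepsilon-\frac{x_2}2+\frac s8-\frac{sx_2^2}{16m}\Bigr)\ge-2x_2 .
\end{align*}
Since \(\zeta m^s<2x_2\), the function \(\frac14(1-t)\zeta m^s\) is a strict
subsolution. Hence \(v\ge\frac14(1-t)m^s\). At the origin \(g=q=0\), so
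\(H(0,M)=0\) for all \(M\). If the value \(v_0\) of \(v\) there were positive,
Lemma~\ref{lem:power} with \(c=0\), \(\omega=3v_0/2\), and small \(R\) would
give \(v_0\le3v_0/4\). Thus \(v_0=0\).

Let \(y=\varepsilon\dt\). After a time \(\theta\) along either branch from
\((0,y)\), we have \(\zeta<y-\varepsilon\theta\). Both branches therefore stop,
and \(u_h=\tau y\le y\dt\). Since \(\zeta(0,y)\ge y/2\), this gives
\(v_h\le2\dt\).
\end{proof}

The mesh hypotheses of \cite{XY} impose no angle condition, so they allow such
a node. For \(\dt\asymp h^{10/7}\) we then have \(\EE\le Ch^{1/7}\), while the
flux error is at least of order \(h^{10s/7}\). As \(s\) is arbitrary, neither
\eqref{eq:v-holder} nor \eqref{eq:flux} holds with an exponent independent of
the data.

\subsection{Example 3: endpoint monitoring}
\label{sec:monitoring}

Let \(O=(0,1)\), \(\sigma=f=1\), \(\mu=r=0\), and \(\Psi=\zeta=x(1-x)\). Then
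\(u=\zeta\) and \(v=1\). Use a uniform grid on which \(k=\sqrt\dt\) is a
multiple of \(h\). Endpoint monitoring is the update
\[
U^n(x)=\tfrac12\bigl(U^{n+1}(x+k)+U^{n+1}(x-k)\bigr)+\dt,\qquad
U=0\ \text{ outside }O .
\]
The polynomial \(\zeta\) satisfies this recursion exactly, and
\(-k-k^2\le\zeta\le0\) at the exterior points that are read. Hence
\(\zeta\le U\le\zeta+k+k^2\), and the method converges uniformly. However, if
\(h+k\le1/2\), then
\[
\frac{U^n(h)}{\zeta(h)}\ge\frac{\zeta(h+k)}{2h}\ge\frac{\sqrt\dt}{4h},
\qquad t_n<T .
\]
This tends to infinity as \(h^2/\dt\to0\), so Theorem~\ref{thm:flux} fails
without stopping. Theorem~\ref{thm:regularity} still allows the flux to be
recovered from such a scheme, but it must be sampled where \(\zeta\) is large
compared with the maximum-norm error.

\section{Conclusions}

The common strict barrier used for maximum-norm error bounds also controls the
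first derivative at the boundary. Under Assumption~\ref{ass:main}, the flux of
a degenerate Bellman or Isaacs equation exists and is H\"older continuous
before the terminal time. The stopped scheme approximates it, with an error
bounded by a power of the maximum-norm and consistency errors. The difference
quotient may be taken at the node nearest to the wall, however close that node
is.

The exponent necessarily depends on the data when characteristic points are
present. We have not determined its best value for a given problem, and we do
not claim that the rates in Corollary~\ref{cor:rate} and
Theorem~\ref{thm:nonchar} are optimal.

\appendix

\section{Stationary equations}

\begin{corollary}
Let the coefficients, \(G\), and \(\zeta\) be independent of time and satisfy
the parts of Assumption~\ref{ass:main} that do not involve \(\Psi\). If
\(u\in C(\overline O)\) solves \(\HH[F^a[u]]=0\) in \(O\) and \(u=G\) on
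\(\partial O\), then \((u-G)/\zeta\) extends to a H\"older continuous function
on \(\overline O\).
\end{corollary}

\begin{proof}
The strict barriers \(G\pm K\zeta\) give \(|w|\le K\zeta\). In the notation of
Section~\ref{sec:twopoint}, take \(\theta=0\) and
\(Z=(Y+\varepsilon^2)^{\gamma'/2}\), with \(0<\gamma'\le\gamma\). Then
\[
\LL^a\bigl((1+\zeta(x))Z\bigr)\le(C\gamma'-\beta)Z\le-\beta Z/2
\]
for small \(\gamma'\). Let \(B\) be large, independently of \(\varepsilon\). The
function \(w(x)-w(y)-B(1+\zeta(x))Z\) is nonpositive when \(x\) or \(y\) lies
on \(\partial O\). By \eqref{eq:at-maximum}, it has no positive interior
maximum. Letting \(\varepsilon\to0\) shows that \(u\) is \(\gamma'\)-H\"older.
Now apply Theorem~\ref{thm:regularity} with \(\Psi=u\), \(T=1\), and
\(\gamma'\) in place of \(\gamma\).
\end{proof}

For example, let \(\lambda_j\) denote the \(j\)th eigenvalue of a symmetric
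matrix. By the min--max formula, \(\lambda_j(D^2u)=f\) is an Isaacs equation
with rank-one diffusions. In a uniformly convex \(C^{2,\gamma}\) domain, a
uniformly concave defining function is a barrier. Continuous solutions with
\(f\in C^\gamma\) and \(G\in C^{2,\gamma}\) are therefore pointwise
\(C^{1,\alpha}\) on the boundary, for every \(j\).

\end{document}
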